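# On the Characterization of Persistent Local Nash Equilibria in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratliff, Burden and Sastry proved that non-degenerate differential Nash equilibria are structurally stable. We replace their sufficient condition by necessary and sufficient ones, for games with $C^2$ costs on finite- or infinite-dimensional Hilbert manifolds. A local Nash equilibrium that is an isolated critical point survives all $C^2$-small perturbations if and only if it is a differential Nash equilibrium, the derivative of the game form is Fredholm, and either this derivative is invertible or an associated map between spheres is not null-homotopic. For a uniform version of persistence we give an exact criterion with no isolation hypothesis. We also prove the converse of the original theorem. Examples show that persistence is governed by unstable homotopy groups and cannot be read off from finite-dimensional truncations.

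## I. Introduction

The costs in a game-theoretic model of an engineered system are known only approximately. A predicted equilibrium is therefore useful only if every nearby model has an equilibrium close to it. We determine which local Nash equilibria have this property. Costs may be non-convex, and strategies may be infinite-dimensional, as open-loop controls are.

Ratliff, Burden and Sastry [1, Thm. 3] showed that an equilibrium persists and remains locally unique if each player's own Hessian is positive-definite and the derivative $d\omega$ of the differential game form is invertible. These conditions are generic in finite dimensions [2], including within zero-sum games [3]. For finite-dimensional constrained games, Diao, Dai and Zhang [4] characterized strong regularity of the Karush–Kuhn–Tucker system and used degree theory to give sufficient conditions for persistence under convexity; see also [5]. Equilibria that do not move at all under perturbation are characterized in [6].

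Persistence without uniqueness goes back to Wu and Jiang [7]. An isolated fixed point of a continuous map of Euclidean space persists exactly when its index is nonzero [8]. In finite games a nonzero index is sufficient [9], and Pahl [10] recently proved it necessary at isolated completely mixed equilibria of corank one. For operator equations, reduction to finite dimensions followed by a homotopy argument is a classical route to existence [11], [12], [13]. Stability and removal of zeros of finite-dimensional maps are studied in [14]–[17].

We obtain exact criteria in every dimension, with no assumption of convexity, compactness or bounded corank. Theorem 1 treats uniform persistence of an arbitrary local Nash equilibrium, Theorem 2 treats persistence at an isolated critical point, and Theorem 3 is the converse of [1, Thm. 3]. Our sufficiency argument is the classical reduction of [11], [12]. The main contribution is necessity: if any one of our conditions fails, a $C^2$-small change of the *costs* eliminates every nearby equilibrium. In particular, positive-definiteness of the own Hessians and the Fredholm property, which are usually hypotheses, are consequences of persistence at an isolated critical point.

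Section II formulates the problem and introduces a running example. Section III characterizes uniform persistence, and Section IV treats isolated equilibria and structural stability. Section V applies the results to the design of equilibria, and Section VI discusses their scope. The analytic tools are collected in the Appendix.

## II. Game Formulation

There are $n\ge2$ players. Player $i$ chooses a point of a smooth manifold $M_i$, modeled on a nonzero separable real Hilbert space $E_i$, to minimize a cost $f_i\in C^2(M_1\times\dots\times M_n,\mathbb R)$. This includes every situation covered by [1, Thm. 3], since a positive-definite Hessian defines an equivalent Hilbert norm on a Banach model space.

We study a fixed strategy $u$ in a product chart that sends $u$ to $0\in E=\bigoplus_iE_i$. Let $B_r$ be the open ball of radius $r$ about $0$, and fix $R$ such that the costs have bounded second derivatives on $B_{2R}$. The differential game form and its derivative $d\omega(u)$ are represented by
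$$\omega=(\omega_1,\dots,\omega_n)=(\nabla_1f_1,\dots,\nabla_nf_n),\qquad A=D\omega(0).$$
Zeros of $\omega$ are called *critical points*.

**Definition 1** ([1]). A point $x$ is a *local Nash equilibrium* if each $x_i$ locally minimizes $f_i(\cdot,x_{-i})$. It is a *differential Nash equilibrium* if it is critical and each own Hessian $D^2_{ii}f_i(x)$ is positive-definite, that is, bounded below by a positive multiple of the identity. It is *non-degenerate* if, in addition, $D\omega(x)$ is invertible.

Local Nash equilibria are critical and have positive semi-definite own Hessians, and differential Nash equilibria are local Nash equilibria [1, Prop. 1, Thm. 1].

A *perturbation* is a map $g\in C^2(B_R,\mathbb R^n)$. We put
$$\|g\|_1=\sup(|g|+|Dg|),\qquad \|g\|_2=\sup|D^2g|.$$

**Definition 2.** A local Nash equilibrium $u$ is

- *persistent* if for every neighborhood $W$ of $u$ there is $\delta>0$ such that $f+g$ has a local Nash equilibrium in $W$ whenever $\|g\|_1+\|g\|_2\le\delta$;
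- *uniformly persistent* if there is $\theta>0$ such that, for every $W$ and some $\delta=\delta(W)>0$, the same conclusion holds whenever $\|g\|_1\le\delta$ and $\|g\|_2\le\theta$;
- *structurally stable* if it is persistent and, for some $W$ and $\delta>0$, the game $f+g$ has at most one local Nash equilibrium in $W$ whenever $\|g\|_1+\|g\|_2\le\delta$.

Uniform persistence asks that the tolerance on second derivatives not shrink with $W$. Multiplying $g$ by a bump function shows that none of these notions depends on $R$ or on the chart.

**Example 1 (Biased Betty–Sue).** Let $E_1=E_2=H$, let $T:H\to H$ be smooth with $T(0)=0$, and set
$$f_1=\tfrac12|x_1-x_2|^2,\qquad f_2=\tfrac12|x_2-x_1+T(x_1)|^2 .$$
For $H=\mathbb R$ and $T=0$, this has the same game form as the Betty–Sue game of [1]. The equilibria are the points $(z,z)$ with $T(z)=0$, and all are differential Nash equilibria.

For $H=\mathbb R$, the biases $T(z)=z^2$ and $T(z)=z^3$ give the same singular $A$. Adding $\delta x_2$ to $f_2$, with $\delta>0$, destroys the equilibrium in the first case and only moves it in the second. A characterization must therefore look beyond second derivatives. ∎

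## III. Characterization of Persistent Equilibria

Let $u$ be critical. Say that $A$ has *finite corank* if its range has finite codimension; the range is then closed. In this case put
$$K=\ker A,\qquad L=(\operatorname{ran}A)^\perp,$$
and let $Q$ be the orthogonal projection onto $\operatorname{ran}A$. Let $K_r$ denote the closed ball of radius $r$ in $K$, which may be infinite-dimensional. By the implicit function theorem, the solutions of $Q\omega(x)=0$ near $0$ are the points $z+\gamma(z)$, where $z\in K$ and $\gamma$ is a $C^1$ map into $K^\perp$ with $\gamma(0)=0$.

**Definition 3.** The *reduced game form* is $\kappa(z)=\omega(z+\gamma(z))\in L$. It is *essential* if, for every sufficiently small $r>0$, every continuous map $K_r\to L$ that is uniformly close enough to $\kappa$ has a zero.

In the terminology of [14], zero is a stable value of $\kappa$ on every small ball. We begin with sufficiency.

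**Proposition 1.** *If $u$ is a differential Nash equilibrium, $A$ has finite corank and $\kappa$ is essential, then $u$ is uniformly persistent.*

*Proof.* Let $A^+:\operatorname{ran}A\to K^\perp$ be the inverse of $A|_{K^\perp}$, and let $\tilde\omega$ be the game form of $f+g$. Choose $r_0$ and $\theta$ so that, whenever $\|g\|_2\le\theta$, the own Hessians of $f+g$ are positive-definite and $|A^+|\,|D\tilde\omega-A|\le\frac14$ on $B_{3r_0}$.

Given $W$, take a small $r\le r_0$ with $B_{3r}\subset W$. For $z\in K_r$ consider
$$y\mapsto y-A^+Q\tilde\omega(z+y)=-A^+Q\big(\tilde\omega(z+y)-A(z+y)\big).$$
If $\|g\|_1$ is so small that $|A^+||\tilde\omega(0)|\le r/2$, this is a $\frac14$-contraction of the closed $r$-ball in $K^\perp$. Its fixed point $\tilde\gamma(z)$ is continuous in $z$, and $|\tilde\gamma-\gamma|\le\frac43|A^+|\sup|\tilde\omega-\omega|$.

Hence $z\mapsto\tilde\omega(z+\tilde\gamma(z))$ is a continuous map $K_r\to L$ within $O(\|g\|_1)$ of $\kappa$. It has a zero when $\|g\|_1$ is small, and this zero gives a differential Nash equilibrium in $W$. ∎

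For necessity we construct perturbations whose first derivatives can be made small pointwise. This control is needed because, in infinite dimensions, a form with no zero on a sphere need not be bounded away from zero there.

**Definition 4.** A critical point $u$ is *$\theta$-removable* if there are arbitrarily small balls $W=B_r$ with the following property. For every continuous $m:W\to(0,\infty)$ there is $g\in C^2(W,\mathbb R^n)$ with
$$|g|+|Dg|\le m,\qquad |D^2g|\le\theta,$$
such that $f+g$ has no local Nash equilibrium in $W$. It is *weakly $\theta$-removable* if this holds for constant $m$.

**Lemma 1.** *(i) An equilibrium that is weakly $\theta$-removable for every $\theta>0$ is not uniformly persistent.*

*(ii) Suppose $u$ is $\theta$-removable and is the only critical point in an open set $W_0\subset B_R$. Then there is a perturbation $\tilde g$ supported in $W_0$, with $\|\tilde g\|_1+\|\tilde g\|_2\le3\theta$, such that $f+\tilde g$ has no local Nash equilibrium in $W_0$.*

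*Proof.* Take $W=B_r$ from Definition 4, inside $W_0$ in case (ii). Let $\beta:E\to[0,1]$ be smooth with bounded derivatives, equal to $1$ on $B_{r/3}$ and to $0$ outside $B_{2r/3}$. Put $\tilde g=\beta g$, and let $\tilde\omega$ be the game form of $f+\tilde g$. For some $c$ independent of $m$, we have on $W$
$$|\tilde g|+|D\tilde g|\le cm,\qquad|\tilde\omega-\omega|\le cm,\qquad|D^2\tilde g|\le\theta+cm .$$
There is no equilibrium in $B_{r/3}$, so small constants $m$ give (i). For (ii), take
$$m(x)=\frac1{2c}\min\big\{\theta,\ |\omega(x)|+\operatorname{dist}(x,E\setminus B_{r/3})\big\}.$$
Then $|\tilde\omega|\ge|\omega|/2>0$ on $W_0\setminus B_{r/3}$. ∎

The constructions below share some conventions. An *$\varepsilon$-gauge* is a smooth positive function $\rho$ with $\rho+|D\rho|+|D^2\rho|\le\varepsilon$. We choose, in this order:

1. a small $s\in(0,1]$;
2. a small $\varepsilon\in(0,s]$;
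3. any sufficiently small ball $W=B_r\subset B_R$, so that
$$|D^2f_i(x)-D^2f_i(0)|\le\varepsilon\quad\text{for all }i\text{ and }x\in B_{2r};\tag{1}$$
4. an $\varepsilon$-gauge $\rho\le r/4$ on $W$.

By Lemma 3 in the Appendix, $\rho$ can be taken below any positive continuous function. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of these four choices. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The dyadic weights $\chi_j$, the difference quotients $\psi_\xi$ and the embedding $\Phi$ are defined in the Appendix.

Our first construction uses fast oscillations in the spirit of Nash [18]. We corrugate the first-order condition of one player, and then make the cost of another player strictly concave in one direction wherever that condition holds.

**Proposition 2.** *For all $\theta,\Lambda>0$ there is $\varepsilon>0$ with the following property. Suppose $u$ is critical, $|D^2f_j(u)|\le\Lambda$ for all $j$, and $D^2_{ii}f_i(u)(e,e)\le\varepsilon$ for some $i$ and some unit vector $e\in E_i$. Then $u$ is $\theta$-removable.*

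*Proof.* In this proof the implicit constants depend only on $n$ and $\Lambda$. Say $i=1$. Choose a unit vector $v\in E_2$ and put
$$\alpha=\langle Ae,v\rangle,\qquad\varphi(x)=\langle x,e+v\rangle,\qquad w=\sum_j\chi_j\cos(2^j\varphi).$$
Since $\sum_j\chi_j^2=1$ and only consecutive weights overlap,
$$y:=w^2-\tfrac12=\tfrac12\sum_j\chi_j^2\cos(2^{j+1}\varphi)+\sum_j\chi_j\chi_{j+1}\big(\cos(2^j\varphi)+\cos(3\cdot2^j\varphi)\big).$$
By (10), both $w$ and $y$ are locally sums of boundedly many terms $c\cos(\lambda\varphi)$, where $\lambda\asymp1/\rho$, $|c|\le1$, and $|D^ac|\lesssim\varepsilon\rho^{-a}$ for $a=1,2$. Define $\hat w$ and $\hat y$ by multiplying each such term by $-\lambda^{-2}$. The product rule gives
$$|D^a\hat w|+|D^a\hat y|\lesssim\rho^{2-a}\quad(a=0,1,2),\qquad\partial_e^2\hat w=w+O(\varepsilon),\qquad\partial_e^2\hat y=y+O(\varepsilon).\tag{2}$$

Set $g_2=s\hat w$ and
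$$\Psi(x)=\psi_v(x,\rho(x))+s\sum_j2^{-j}\chi_j\sin(2^j\varphi).$$
This function is $C^2$. By Lemma 4 and (10),
$$\Psi=\partial_v(f_2+g_2)+O(\varepsilon\rho),\qquad\partial_e\Psi=\alpha+sw+O(\varepsilon),\qquad|D\Psi|\lesssim1,\qquad|D^2\Psi|\lesssim1/\rho.\tag{3}$$
Fix $\Theta\in C_c^\infty(\mathbb R)$ with $\Theta(t)=t^2/2$ on $[-1,1]$, and set
$$g_1=s\big(2\alpha s\hat w+s^2\hat y-\rho^2\Theta(\Psi/\rho)\big),\qquad g_j=0\quad(j\ge3).$$
On the support of $\Theta(\Psi/\rho)$ we have $|\Psi|\lesssim\rho$. Thus (2) and (3) give $|D^ag|\lesssim s\rho^{2-a}$ for $a=0,1,2$. Fix $s$ so that $|D^2g|\le\theta$. The bound $|g|+|Dg|\le m$ is ensured by the choice of $\rho$.

Let $x\in W$ be critical for $f+g$. By (3), $\Psi(x)=O(\varepsilon\rho)$. For small $\varepsilon$ it follows that $\rho^2\Theta(\Psi/\rho)=\Psi^2/2$ near $x$. At $x$,
$$\partial_e^2(\Psi^2/2)=(\partial_e\Psi)^2+\Psi\,\partial_e^2\Psi=(\alpha+sw)^2+O(\varepsilon).$$
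Since $\partial_e^2f_1\le2\varepsilon$ on $W$,
$$\begin{aligned}\partial_e^2(f_1+g_1)(x)&\le s\big(2\alpha sw+s^2(w^2-\tfrac12)-(\alpha+sw)^2\big)+O(\varepsilon)\\&=-s\alpha^2-\tfrac12s^3+O(\varepsilon).\end{aligned}$$
This is negative when $\varepsilon$ is a small multiple of $s^3$. So no critical point in $W$ is a local Nash equilibrium. ∎

**Remark 1.** The mechanism is visible for $f_1=x_1^4/4$ and $f_2=x_2^2/2$. The origin is a strict global equilibrium of index $1$. Take $g_1=-\delta^2x_1^2/4-\delta x_1x_2$ and $g_2=\delta x_1x_2$. The origin is still the only critical point, but player 1 is now at a local maximum. The assumption $n\ge2$ matters here, since for a single player the minimum of $x^4$ persists.

The remaining constructions modify the equation $\omega=0$. A general modification of $\omega$ is not a game form, because $\omega_i$ must be a gradient in $x_i$. The next lemma overcomes this. As in Whitney-type extension [19, Ch. VI], it smooths at a scale comparable to the distance from a set, here the graph of the perturbed best response.

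**Lemma 2.** *Let $u$ be a differential Nash equilibrium and let $\theta>0$. There is $\tau>0$ with the following property. Let $W=B_r$ with $r\le\tau$, let $\rho$ and $\eta$ be $1$-gauges on $W$, and let $h\in C^2(W\times(0,\infty),E)$ satisfy*
$$|Dh|\le\tau,\qquad|D^2h|\le\tau/t,\qquad h(x,t)=0\ \text{ for }t\ge2\rho(x),\tag{4}$$
*with derivatives taken in $(x,t)$. Then there is $g\in C^2(W,\mathbb R^n)$, with $|g|+|Dg|\le\rho$ and $|D^2g|\le\theta$, such that every critical point of $f+g$ in $W$ satisfies*
$$\omega(x)+h(x,\eta(x))=0.\tag{5}$$

*Proof.* Fix a player $i$. For $(x_{-i},p)$ near zero, with $p\in E_i$, let $b=b(x_{-i},p)$ be the $C^1$ solution of $\omega_i(b,x_{-i})+p=0$ given by the implicit function theorem. Define
$$F(x,p)=f_i(x)+\langle p,x_i\rangle-f_i(b,x_{-i})-\langle p,b\rangle .$$
The equation for $b$ gives
$$\nabla_iF=\omega_i(x)+p,\qquad\nabla_pF=x_i-b,\qquad D_{-i}F=D_{-i}f_i(x)-D_{-i}f_i(b,x_{-i}).$$
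These expressions are $C^1$, so $F$ is $C^2$. On a fixed neighborhood of the origin, $D^2F$ is bounded, and strong convexity in $x_i$ yields $F\ge0$ and
$$|DF|\lesssim|x_i-b|\asymp|\omega_i(x)+p|\asymp\sqrt F.\tag{6}$$
Integrating (4) in $t$ gives $|h|\le2\tau\rho$. Hence $(x,h_i(x,t))$ lies in this neighborhood when $\tau$ is small.

Put
$$S(x,t)=\big(\eta(x)^2+F(x,h_i(x,t))\big)^{1/2}.$$
By (4) and (6),
$$|DS|\lesssim1,\qquad|\partial_tS|\lesssim\tau,\qquad|D^2(S^2)|\lesssim1+\tau S/t .$$
For small $\tau$, the function $t-S(x,t)$ has $t$-derivative at least $\frac12$, and it is negative for $t<\eta(x)$. It therefore has a unique zero $t_*(x)$, which is $C^2$ in $x$. At this zero, the identity $2S\,D^2S=D^2(S^2)-2DS\otimes DS$ gives $|D^2S|\lesssim1/t_*$. Differentiating $t_*=S(x,t_*)$ twice, we obtain $|Dt_*|\lesssim1$ and $|D^2t_*|\lesssim1/t_*$. Consequently $p(x)=h_i(x,t_*(x))$ satisfies
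$$|p|\le2\tau\rho,\qquad|Dp|\lesssim\tau,\qquad|D^2p|\lesssim\tau/t_*,\qquad|\nabla_pF(x,p(x))|\lesssim t_* .\tag{7}$$

Define $g_i(x)=F(x,p(x))-F(x,0)$. Since $p$ vanishes on the open set $\{t_*>2\rho\}$, (7) gives $|g_i|+|Dg_i|\lesssim\tau\rho$. The chain rule gives
$$D^2g_i=\big(D_x^2F(x,p)-D_x^2F(x,0)\big)+O(\tau)+\langle\nabla_pF,D^2p\rangle .$$
The last term is $O(\tau)$ by (7). The first tends to zero uniformly as $\tau\to0$, because $D^2F$ is continuous at the origin. The required bounds therefore hold for small $\tau$.

Finally, $f_i(x)-F(x,0)$ does not depend on $x_i$, so
$$\nabla_i(f_i+g_i)=\omega_i+p+(D_ip)^*(x_i-b)=\omega_i+p+O(\tau|\omega_i+p|).$$
At a critical point this forces $\omega_i+p=0$. Then $F(x,p)=0$ by (6), so $t_*=\eta$ and $p=h_i(x,\eta(x))$. Applying this to every player gives (5). ∎

**Proposition 3.** *If $u$ is a differential Nash equilibrium and $A$ does not have finite corank, then $u$ is $\theta$-removable for every $\theta>0$.*

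*Proof.* Let $\Pi$ be the spectral projection of $AA^*$ for $[0,\varepsilon^2]$, and let $N$ be its range. Since $N^\perp\subset\operatorname{ran}A$, the space $N$ is infinite-dimensional. Also $|\Pi A|\le\varepsilon$, so $|D(\Pi\omega)|\lesssim\varepsilon$ on $W$.

Let $\Phi:E\to\mathcal F$ be the embedding in (11). Choose a unit vector $c_0\in N$ and linear isometries $J_j:\mathcal F\to N$, $j\in\mathbb Z$, whose ranges are orthogonal to one another and to $c_0$. Put
$$q(x)=\sum_j2^{-j}\chi_j(x)J_j\Phi(2^jx),\qquad U(x)=\sum_j\chi_j(x)J_jD\Phi(2^jx).$$
By (10) and (11), $|D^aq|\lesssim\rho^{1-a}$ for $a=0,1,2$, and $Dq=U+O(\varepsilon)$. Each $U(x)$ is an isometry whose range is orthogonal to $c_0$.

Consider the $C^1$ map
$$Y=-\frac{\Pi\omega+sq}{s\rho}:W\to N.$$
On the open set $V=\{|Y|<1\}$,
$$-\rho\,DY=s^{-1}D(\Pi\omega)+Dq+Y\,D\rho=U+O(\varepsilon/s).$$
For small $\varepsilon/s$, this operator is bounded below by $\frac12$. Its range omits $c_0$: a preimage would have norm at most $2$, and pairing with $c_0$ would give $1=O(\varepsilon/s)$.

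By fact (b) of the Appendix, every point of $V$ has a neighborhood whose image is nowhere dense in $N$. Countably many of these neighborhoods cover $V$. Baire's theorem then gives $c\in N$ with $|c|<1$ and $c\notin Y(V)$, hence $c\notin Y(W)$.

Set $h(x,t)=s\chi(t/\rho)(q+\rho c)$. Then $|Dh|\lesssim s$ and $|D^2h|\lesssim s/t$. For small $s$ and $r$, Lemma 2 applies with $\eta=\rho\le m$. A critical point of the resulting game would satisfy $\omega+sq+s\rho c=0$. Applying $\Pi$ gives $Y=c$, which is impossible. ∎

**Proposition 4.** *Let $u$ be a differential Nash equilibrium, let $A$ have finite corank, and let $\theta>0$.*

*(i) If $\kappa$ is not essential, then $u$ is weakly $\theta$-removable.*

*(ii) Suppose that, for all small $r'>0$, the restriction of $\kappa$ to the sphere $\partial K_{r'}$ extends to a continuous map $K_{r'}\to L\setminus\{0\}$. Then $u$ is $\theta$-removable.*

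*Proof.* Fix a small $r_1$ such that, on $K_{r_1}$, the map $\kappa$ is a uniform limit of zero-free continuous maps in case (i), and vanishes only at $0$ in case (ii). Let $\pi$ be the orthogonal projection onto $K$. Take $r\le r_1$ so small that $x=\pi x+\gamma(\pi x)$ whenever $x\in W$ and $\omega(x)\in L$. Take $\rho\le m$, constant in case (i), and put
$$X=\{x\in W:\ \omega(x)\in L,\ |\omega(x)|\ge s\rho(x)\}.$$

There is a continuous $\kappa':K_{r_1}\to L\setminus\{0\}$ with $|\kappa'(\pi x)-\omega(x)|\le|\omega(x)|/2$ on $X$. In case (i), approximate $\kappa$ within $s\rho/2$. In case (ii), choose $r'$ so small that $z+\gamma(z)\in W$ and $|\kappa(z)|<s\rho(z+\gamma(z))$ on $K_{r'}$, and replace $\kappa$ on $K_{r'}$ by the given extension.

The unit field $\nu_0=(\kappa'\circ\pi)/|\kappa'\circ\pi|$ satisfies $\langle\nu_0,\omega\rangle\ge|\omega|/3$ on $X$. By fact (a) of the Appendix, there is a smooth $\nu:W\to L$ within $\frac14$ of $\nu_0$. Thus
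$$\tfrac34\le|\nu|\le\tfrac54\ \text{ on }W,\qquad\langle\nu,\omega\rangle\ge0\ \text{ on }X.\tag{8}$$
By Lemma 3, there is a $1$-gauge $\eta\le\rho$ with $|D^a(\eta\nu)|\le s\rho$ for $a=0,1,2$.

Put $\psi=\sum_\xi\psi_\xi\,\xi$, the sum running over an orthonormal basis of $L$. Since $A^*\xi=0$ for $\xi\in L$, Lemma 4 gives
$$|\psi(x,t)-(I-Q)\omega(x)|\lesssim\varepsilon t,\qquad|D\psi|\lesssim\varepsilon,\qquad|D^2\psi|\lesssim\varepsilon/t.\tag{9}$$
The map $\Gamma(y,b)=\chi(|y|/b)\,y$ is smooth on $L\times(0,\infty)$, with $|\Gamma|\le2b$, $|D\Gamma|\lesssim1$ and $|D^2\Gamma|\lesssim1/b$. Hence $Z(x,t)=\Gamma(\psi(x,t),s\rho(x))$ satisfies, for $t\le2\rho$,
$$|Z|\le2s\rho,\qquad|DZ|\lesssim\varepsilon\le s,\qquad|D^2Z|\lesssim\frac{\varepsilon^2}{s\rho}+\frac\varepsilon t\lesssim\frac st .$$
Set $h=\chi(t/\rho)(\eta\nu-Z)$, extended by zero for $t\ge2\rho$. Then $|Dh|\lesssim s$ and $|D^2h|\lesssim s/t$, so Lemma 2 applies for small $s$ and $r$.

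A critical point $x$ of the resulting game satisfies $\omega+\eta\nu-Z(x,\eta)=0$. In particular $\omega(x)\in L$, and (9) gives
$$\Big(1-\chi\big(|\omega|/(s\rho)\big)\Big)\omega+\eta\nu=O(\varepsilon\eta).$$
The first term vanishes unless $x\in X$. Pairing with $\nu$ and using (8), we find $\frac9{16}\eta\lesssim\varepsilon\eta$. This is impossible for small $\varepsilon$. ∎

We can now state the characterization. The equilibrium need not be isolated.

**Theorem 1 (Uniform Persistence).** *A local Nash equilibrium $u$ is uniformly persistent if and only if*

1. *$u$ is a differential Nash equilibrium,*
2. *$d\omega(u)$ has finite corank, and*
3. *the reduced game form is essential.*

*Proof.* Sufficiency is Proposition 1. If the first condition fails, Proposition 2 applies for every $\theta$. If the first holds and the second fails, Proposition 3 applies. If the first two hold and the third fails, Proposition 4(i) applies. In each case, Lemma 1(i) shows that $u$ is not uniformly persistent. ∎

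**Remark 2.** Theorem 1 remains true for separable Banach model spaces, with perturbations defined on the chart ball $B_R$. In the proof of Proposition 2, take $\rho$ constant, and use the Hahn–Banach theorem to choose a functional $\varphi$ of bounded norm with $\varphi(e)=\varphi(v)=1$. The formulas then define $g$ on all of $B_R$. The estimates $|D^ag|\lesssim s\rho^{2-a}$ use only the boundedness of $D^2f$, so no bump function is needed. Uniform persistence therefore forces the first condition, which in turn makes each $E_i$ isomorphic to a Hilbert space.

**Example 1 (continued: Continua of Equilibria).** Fix two orthogonal decompositions $H\cong\mathbb R^k\oplus H_0\cong\mathbb R^l\oplus H_0$. For $H=\ell^2$, any $k,l\ge0$ are possible. Let
$$T(z,y)=(\kappa_0(z),y),$$
where $\kappa_0:\mathbb R^k\to\mathbb R^l$ is smooth, $\kappa_0(0)=0$ and $D\kappa_0(0)=0$.

Here $\omega=(x_1-x_2,\ x_2-x_1+T(x_1))$. The spaces $K$ and $L$ are the diagonal copies of $\mathbb R^k$ and $\mathbb R^l$ in $H\oplus H$. We have $\omega=(c,c)\in L$ exactly when $x_1=(z,0)$, $c=\kappa_0(z)/2$ and $x_2=x_1-c$. So $\kappa$ equals $\kappa_0$ up to a local diffeomorphism of the source and a linear isomorphism of the target.

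In the original Betty–Sue game, $k=l=1$ and $\kappa_0=0$, which is not essential. If instead $k=1$ and $l=0$, then $T$ is the backward shift. There is again a line of degenerate equilibria, but each is uniformly persistent, because $L=0$. If $k=2$, $l=1$ and $\kappa_0=z_1z_2$, two lines of equilibria cross at the origin. The crossing is uniformly persistent by the intermediate value theorem. ∎

## IV. Structural Stability

At an isolated critical point, the two notions of persistence coincide and are decided by one homotopy class. Suppose $A$ is Fredholm, with $k=\dim K\ge1$ and $l=\dim L\ge1$. Restricting $\kappa/|\kappa|$ to a small sphere in $K$ gives a map $S^{k-1}\to S^{l-1}$. Its homotopy class $[\kappa]$ does not depend on the radius. We call the class *trivial* if it contains a constant map.

**Theorem 2 (Persistence).** *Let $u$ be a local Nash equilibrium that is an isolated critical point. The following are equivalent.*

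*(i) $u$ is persistent.*

*(ii) $u$ is uniformly persistent.*

*(iii) $u$ is a differential Nash equilibrium, $d\omega(u)$ is Fredholm, and either $d\omega(u)$ is invertible, or $k,l\ge1$ and $[\kappa]$ is nontrivial.*

*Proof.* Assume (iii). If $A$ is invertible, then $L=0$ and $\kappa$ is essential. Otherwise, $|\kappa|$ has a positive minimum on each small sphere $\partial K_r$. A continuous map closer to $\kappa$ than this minimum is linearly homotopic to $\kappa$ on the sphere, within $L\setminus\{0\}$. Since $[\kappa]$ is nontrivial, such a map must vanish somewhere in $K_r$. Thus $\kappa$ is essential, and Proposition 1 gives (ii). Clearly (ii) implies (i).

Assume (i). By Lemma 1(ii), there is a $\theta>0$ for which $u$ is not $\theta$-removable. Propositions 2 and 3 show that $u$ is a differential Nash equilibrium and that $A$ has finite corank. The origin is an isolated zero of $\kappa$. If $L=0$, this forces $K=0$, so $A$ is invertible.

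Suppose that $L\ne0$ and that (iii) fails. We verify the hypothesis of Proposition 4(ii) in each of the three possible cases.

- If $K=0$, the sphere is empty, and any nonzero value gives an extension.
- If $K$ is infinite-dimensional, compose $\kappa$ with a retraction of $K_{r'}$ onto $\partial K_{r'}$, which exists by fact (c) of the Appendix.
- If $1\le k<\infty$ and $[\kappa]$ is trivial, a null-homotopy gives the extension.

Thus $u$ is $\theta$-removable for every $\theta$, a contradiction. ∎

In finite dimensions it is enough to assume isolation among equilibria.

**Corollary 1.** *Let $\dim E<\infty$, and let $u$ be isolated among local Nash equilibria. Then $u$ is persistent if and only if it is a differential Nash equilibrium at which $\omega$ has nonzero Brouwer index.*

*Proof.* Suppose $u$ is a differential Nash equilibrium. Then all nearby critical points are equilibria, so $u$ is an isolated critical point. If $A$ is invertible, the index is $\pm1$ and $u$ is persistent. Otherwise $k=l\ge1$. In the local coordinates $(z,y)=(\pi x,Q\omega(x))$, the game form reads $(G(z,y),y)$ with $G(z,0)=\kappa(z)$. The homotopy $(G(z,ty),y)$ shows that its index is, up to sign, the index of $\kappa$. By Hopf's theorem, this is nonzero exactly when $[\kappa]$ is nontrivial. Now apply Theorem 2.

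Suppose instead that $u$ is not a differential Nash equilibrium. Then some closed ball $\overline W\subset B_R$ about $u$ contains no differential Nash equilibrium. Let $\mu(x)$ be the least eigenvalue among the own Hessians at $x$, so that $\mu\le0$ at the critical points in $\overline W$. Given $\theta$, take $\varepsilon$ from Proposition 2, with $\Lambda$ a bound for the second derivatives. By compactness, $\mu<\varepsilon$ at all points of $\overline W$ where $|\omega|$ is small enough.

Choose a small regular value $-p$ of $\omega$, and add $\langle p,x\rangle$ to every cost. The new game has finitely many critical points in $\overline W$, each with $\mu<\varepsilon$. Apply Proposition 2 and Lemma 1(ii) in disjoint balls about those lying in $W$. This removes all equilibria from $W$ by a perturbation of total size $O(\theta+|p|)$. Hence $u$ is not persistent. ∎

Requiring uniqueness as well recovers precisely the hypothesis of [1].

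**Theorem 3 (Structural Stability).** *A local Nash equilibrium is structurally stable if and only if it is a non-degenerate differential Nash equilibrium.*

*Proof.* Sufficiency is [1, Thm. 3]. It is also the case $K=L=0$ of the contraction argument in Proposition 1.

Conversely, let $u$ be structurally stable, and suppose $A$ is not bounded below. Given $\varepsilon>0$, choose a unit vector $\xi$ with $|A\xi|\le\varepsilon$. For small $t>0$, the point $x'=t\xi$ satisfies $|\omega(x')|\le2\varepsilon t$, and the own Hessians at $0$ and $x'$ are at least $-\varepsilon I$. Add to every cost the function
$$\chi\big(8|x|/t\big)\,\varepsilon|x|^2+\chi\big(8|x-x'|/t\big)\big(\varepsilon|x-x'|^2-\langle\omega(x'),x-x'\rangle\big).$$
Its $C^2$ norm is $O(\varepsilon)$, and it makes both $0$ and $x'$ differential Nash equilibria. Since $\varepsilon$ and $t$ can be arbitrarily small, this contradicts local uniqueness.

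So $A$ is bounded below. Hence $u$ is an isolated critical point and $K=0$. Theorem 2 now shows that $u$ is a differential Nash equilibrium and that $A$ is invertible. ∎

## V. Inducing a Persistent Nash Equilibrium

Suppose a planner can choose the bias $T$ in Example 1 and wants the origin to be a persistent equilibrium. Theorem 2 decides the question for every design in which the origin is the only equilibrium.

**Example 1 (continued: Degenerate Designs).** First take $T(z)=|z|^2z$. If $H$ is finite-dimensional, $[\kappa]$ has degree $\pm1$ and the origin is persistent. If $H=\ell^2$, then $A$ is not Fredholm and the origin is not persistent. This design succeeds in every coordinate truncation and fails in the full game.

Next, let $H=\ell^2$, and let $\sigma:S^{k-1}\to S^{l-1}$ be any smooth map. In the construction at the end of Section III, take
$$\kappa_0(z)=e^{-1/|z|^2}\sigma(z/|z|).$$
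The origin is the unique equilibrium, and it is persistent exactly when $\sigma$ is not null-homotopic. Thus every homotopy class of maps between spheres occurs in Theorem 2.

Finally, consider the polynomial map $\kappa_0:\mathbb C^2\to\mathbb R\times\mathbb C$ given by
$$\kappa_0(z_1,z_2)=\big(|z_1|^4-|z_2|^2,\ 2z_1^2\bar z_2\big).$$
It is the Hopf map precomposed with a map of degree two, so its class is twice a generator of $\pi_3(S^2)\cong\mathbb Z$. The equilibrium is therefore persistent. However, the suspension of this class vanishes in $\pi_4(S^3)\cong\mathbb Z/2$. Criteria based on stable homotopy, such as the generalized degree used in [13], cannot detect this persistence.

Now let the same players also play the scalar game with bias $z_3^3$, and add the costs of the two games. The reduced form becomes $(\kappa_0(z_1,z_2),z_3^3)$, whose class is the trivial suspension just described. Each game has a unique persistent equilibrium, and the two games do not interact. Nevertheless, the joint equilibrium is not persistent: an arbitrarily weak coupling can destroy it. ∎

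## VI. Discussion

We have characterized uniform persistence and structural stability for all local Nash equilibria, and persistence for those that are isolated critical points. The two hypotheses of [1] turn out to play different roles. Positive-definiteness of the own Hessians is needed even for an isolated critical point to survive as an equilibrium. Invertibility of $d\omega$ is needed only for uniqueness; for survival it is replaced by finite corank and a topological condition.

The isolation hypothesis in Theorem 2 cannot simply be dropped. For $f_1=x_1^6\sin^2(1/x_1)$ and $f_2=x_2^2$, the origin is a limit of non-degenerate differential Nash equilibria and is therefore persistent. By Theorem 1, it is not uniformly persistent. Our necessity results also use the full class of $C^2$-small perturbations. They make no claim about finer topologies, or about perturbations confined to zero-sum or multilinear games.

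## Appendix: Mathematical Preliminaries

**Lemma 3.** *If $W\subset E$ is open and $m:W\to(0,\infty)$ is continuous, there is a smooth $\rho>0$ on $W$ with $\rho+|D\rho|+|D^2\rho|\le m$.*

*Proof.* By separability, cover $W$ by countably many balls $B(x_j,r_j)$, $j\ge1$, such that $B(x_j,2r_j)\subset W$ and $m\ge m_j>0$ on $B(x_j,2r_j)$. Each derivative of $\beta_j(x)=\chi(|x-x_j|/r_j)$ is bounded. Choose $c_j>0$ with
$$c_j\sum_{a\le j+2}\sup|D^a\beta_j|\le2^{-j}\min\{1,m_j\},$$
and put $\rho=\sum_jc_j\beta_j$. ∎

Fix a smooth $\zeta\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\zeta(t+j)^2=1$. The *dyadic weights* of an $\varepsilon$-gauge $\rho$ are $\chi_j=\zeta(j+\log_2\rho)$. They form a locally finite family, and at each point at most two of them, with consecutive indices, are nonzero. The chain rule gives
$$\sum_j\chi_j^2=1,\qquad2^{-j}\asymp\rho\ \text{ on }\operatorname{supp}\chi_j,\qquad|D^a\chi_j|\lesssim\varepsilon\rho^{-a}\quad(a=1,2).\tag{10}$$

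The game form is only $C^1$, so it cannot be inserted directly into a $C^2$ perturbation. We use difference quotients of the costs instead. For a unit vector $\xi=\sum_i\xi_i$ with $\xi_i\in E_i$, define
$$\psi_\xi(x,t)=\sum_i\frac{f_i(x+t\xi_i)-f_i(x-t\xi_i)}{2t},\qquad x\in B_r,\quad0<t<r.$$

**Lemma 4.** *Suppose $\omega(0)=0$ and (1) holds. Then $\psi_\xi$ is $C^2$ in $(x,t)$, and*
$$|\psi_\xi-\langle\omega(x),\xi\rangle|\lesssim\varepsilon t,\qquad\big|D\big(\psi_\xi-\langle Ax,\xi\rangle\big)\big|\lesssim\varepsilon,\qquad|D^2\psi_\xi|\lesssim\varepsilon/t,$$
*with constants depending only on $n$.*

*Proof.* Let $R_i$ be $f_i$ minus its second-order Taylor polynomial at $0$, so that $|D^2R_i|\le\varepsilon$ on $B_{2r}$. The Taylor polynomials contribute exactly $\langle Ax,\xi\rangle$ to $\psi_\xi$. The rest is
$$S(x,t)=\sum_i\frac{R_i(x+t\xi_i)-R_i(x-t\xi_i)}{2t}=\frac12\sum_i\int_{-1}^1DR_i(x+\lambda t\xi_i)\,\xi_i\,d\lambda .$$
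The integral formula gives the first two estimates. The quotient formula gives $|D^2(tS)|\lesssim\varepsilon$. Together with $|DS|\lesssim\varepsilon$ and the product rule, this yields $t|D^2S|\lesssim\varepsilon$. ∎

We use the classical Gaussian embedding of Schoenberg [20]. Let $\mathcal F=\bigoplus_{a\ge0}E^{\otimes a}$, a separable Hilbert space, and let
$$\Phi(x)=e^{-|x|^2/2}\big(x^{\otimes a}/\sqrt{a!}\big)_{a\ge0}.$$
This map is smooth and satisfies $\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}$. Differentiating this identity in $x$ and $y$, and then setting $y=x$, gives
$$|\Phi(x)|=1,\qquad|D\Phi(x)\xi|=|\xi|,\qquad|D^2\Phi(x)(\xi,\xi)|=\sqrt3\,|\xi|^2.\tag{11}$$

Finally, we use the following standard facts.

(a) A continuous map from an open subset of a separable Hilbert space to $\mathbb R^l$ is a uniform limit of smooth maps, by smooth partitions of unity [21].

(b) If a $C^1$ map between Hilbert spaces has a derivative that is bounded below at a point, then in suitable local coordinates it is the inclusion of the range of that derivative [21]. If this range is proper, a neighborhood of the point has nowhere dense image.

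(c) The closed unit ball of an infinite-dimensional normed space retracts continuously onto its boundary [22].

(d) The regular values of a $C^1$ map between Euclidean domains of equal dimension are dense (Sard) [21].

(e) An isolated zero of a continuous map $\mathbb R^k\to\mathbb R^k$ has index zero exactly when the induced map of spheres is null-homotopic (Hopf). The Hopf map generates $\pi_3(S^2)\cong\mathbb Z$, and $\pi_4(S^3)\cong\mathbb Z/2$ [23].

## References

[1] L. J. Ratliff, S. A. Burden and S. S. Sastry, "On the characterization of local Nash equilibria in continuous games," *IEEE Trans. Automat. Control*, vol. 61, 2016. Numbering follows arXiv:1411.2168.

[2] L. J. Ratliff, S. A. Burden and S. S. Sastry, "Genericity and structural stability of non-degenerate differential Nash equilibria," *Proc. American Control Conf.*, 2014.

[3] E. Mazumdar and L. J. Ratliff, "Local Nash equilibria are isolated, strict local Nash equilibria in 'almost all' zero-sum continuous games," arXiv:2002.01007.

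[4] R. Diao, Y.-H. Dai and L. Zhang, "Stability for Nash equilibrium problems," arXiv:2405.11266.

[5] L. Tang and L. Zhang, "Stability of Lagrangian generalized Nash equilibriums," arXiv:2605.07173.

[6] K. Lotidis, P. Mertikopoulos, N. Bambos and J. Blanchet, "Robust equilibria in continuous games: From strategic to dynamic robustness," arXiv:2512.08138.

[7] W.-T. Wu and J.-H. Jiang, "Essential equilibrium points of $n$-person non-cooperative games," *Sci. Sinica*, vol. 11, 1962.

[8] B. O'Neill, "Essential sets and fixed points," *Amer. J. Math.*, vol. 75, 1953.

[9] K. Ritzberger, "The theory of normal form games from the differentiable viewpoint," *Int. J. Game Theory*, vol. 23, 1994.

[10] L. Pahl, "Index and robustness of mixed equilibria: An algebraic approach," arXiv:2603.04298.

[11] J. Cronin, "Branch points of solutions of equations in Banach space," *Trans. Amer. Math. Soc.*, vol. 69, 1950.

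[12] M. S. Berger and E. Podolak, "On nonlinear Fredholm operator equations," *Bull. Amer. Math. Soc.*, vol. 80, 1974.

[13] L. Nirenberg, "An application of generalized degree to a class of nonlinear problems," *Troisième Colloque sur l'Analyse Fonctionnelle*, Vander, 1971.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton Univ. Press, 1941.

[15] P. Franek and M. Krčál, "Robust satisfiability of systems of equations," arXiv:1402.0858.

[16] C. P. Simon and C. J. Titus, "Removing index-zero singularities with $C^1$ perturbations," *Dynamical Systems—Warwick 1974*, Springer, 1975.

[17] A. Coffman and J. Lebl, "Removing isolated zeroes by homotopy," arXiv:1712.01787.

[18] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[20] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

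[21] R. Abraham, J. E. Marsden and T. Ratiu, *Manifolds, Tensor Analysis, and Applications*, 2nd ed. Springer, 1988.

[22] J. Dugundji, "An extension of Tietze's theorem," *Pacific J. Math.*, vol. 1, 1951.

[23] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.
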